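# Online Allocation with Replenishable Budgets: Can More Budget Hurt?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether an online allocator can earn less on the same requests when it has a larger initial budget, more replenishment, or a larger budget cap. For dual descent it can: with two resources, $\epsilon T$ extra units of budget can lower its utility over $T$ rounds by $\Omega(\epsilon T)$. We then propose MALP (Monotone Allocation with Laddered Pacing), a deterministic algorithm whose utility is exactly nondecreasing in all three quantities on every request sequence. MALP allows any fixed number of resources and nonconcave utilities. Its regret on i.i.d. inputs is $\tilde O(\sqrt T)$, which is optimal up to logarithms, and it attains the optimal asymptotic competitive ratio on adversarial inputs. Finally, we prove that three natural strengthenings of this result are impossible.

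## 1 Introduction

In online allocation, an agent spends limited resources on requests that arrive one at a time. The standard method posts a price for each resource and adjusts it by dual mirror descent (DMD). With a fixed budget, DMD has $O(\sqrt T)$ regret on i.i.d. requests and an optimal competitive ratio on adversarial ones [2]. Yang, Li, Islam and Ren [1] add online replenishment and a budget cap, and give two competitive algorithms, OACP and OACP+.

Their paper treats replenishment both as a benefit and as additional power for the adversary. This suggests a question that, to our knowledge, has not been studied: *can extra supply harm an online allocator, and can such harm be ruled out at negligible cost?* The offline optimum is never harmed. For online algorithms there are two obstacles.

- *Existing bounds do not compare runs.* They improve with the budget, but say nothing about how two runs on the same requests are ordered.
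- *Good allocations are not nested.* With more of one resource, a good allocator diverts other resources and drops requests that it used to serve. An adversary can then make those requests the ones that matter.

**Contributions.** We first show that OACP and DMD can lose linearly from extra budget (Theorem 3.1). Our main result is that MALP removes this anomaly exactly (Theorem 4.2), while keeping the stochastic and adversarial guarantees of DMD and extending them to capped replenishment (Theorem 4.3). Lastly, we show that the result does not extend to monotonicity in each round, to algorithms that exploit forecasts, or to earlier delivery of the same supply (Theorem 5.1).

| Algorithm | Capped replenishment | Monotone | I.i.d. regret | Adversarial ratio proved |
|---|---|---|---|---|
| DMD [2] | No | No | $O(\sqrt T)$ | $\min_m\rho_m$ |
| OACP [1] | Yes | No | Not analyzed | $\min_m\rho_m$ |
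| OACP+ [1] | Yes | Not analyzed | Not analyzed | At most $\min_m(\rho_m+\frac{E_{\min,m}}{2T^*})$ |
| **MALP** | Yes | **Yes** | $\tilde O(\sqrt T)$ | $\min_m(\rho_m+\frac{E_{\min,m}}{T^*})$ |

*Table 1. Here $\rho$ is the initial budget per round, and $E_{\min}$ is the least replenishment in a frame of $T^*$ rounds. Ratios are capped at 1.*

## 2 Problem Formulation

**Notations:** Vector inequalities, minima and $[\cdot]^+$ are taken element-wise, and $\mathbf 1$ is the all-ones vector. An interval is a set of consecutive rounds. We write $\gamma(c)=\min_m c_m$. Ties in an $\arg\max$ go to the lexicographically smallest point.

### 2.1 Model

We use the model of [1], scaled so that per-round allocations and utilities are at most 1. There are $M$ resources and $T\ge3$ rounds.

A *supply* is a triple $\sigma=(B_1,B_{\max},\hat E_{1:T})$ consisting of an initial budget, a cap and nonnegative replenishments. We write $\rho=B_1/T$ and assume $B_{\max}\ge B_1\ge\rho_0T\mathbf 1$ for a known constant $\rho_0\in(0,1]$.

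In round $t$, the agent sees $\hat E_t$ and a continuous utility $f_t:[0,1]^M\to[0,1]$ with $f_t(0)=0$. It then chooses $x_t\in[0,1]^M$ subject to
$$B_{t+1}=\min(B_t+\hat E_t,B_{\max})-x_t\ge0. \tag{1}$$
Its cumulative utility is $F_t=\sum_{s\le t}f_s(x_s)$. The offline optimum is $OPT$.

### 2.2 Performance Metrics

**Definition 1 (Monotonicity).** An algorithm is *monotone* if $F_T(f,\sigma)\le F_T(f,\sigma')$ for every utility sequence $f$ and all supplies $\sigma\le\sigma'$.

Utilities may vanish after any round. A monotone online algorithm therefore satisfies the same inequality for every $F_t$.

An algorithm has *asymptotic competitive ratio* $\beta$ if $F_T\ge\beta\,OPT-o(T)$ on all inputs. Its *regret* is $\mathbb E[OPT-F_T]$ when the pairs $(f_t,\hat E_t)$ are i.i.d. from an unknown distribution.

### 2.3 Application Examples

*Online advertising.* Under a monotone allocator, an advertiser facing a given request stream never gains value by hiding part of a deposit, even in hindsight.

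*Renewable-powered computing.* Under a monotone allocator, adding solar panels or storage cannot reduce the utility obtained on any workload trace.

## 3 A Budget Anomaly in Dual Descent

Dual descent at rate $c$ with step size $\eta$ starts from zero prices and sets
$$x_t=\arg\max_{x\in[0,1]^M}\{f_t(x)-\mu_t^\top x\},\qquad \mu_{t+1}=[\mu_t+\eta(x_t-c)]^+. \tag{2}$$
While the budget lasts, OACP with the Euclidean reference function is (2) with $c=\rho$. The DMD baseline of [1] adds the current replenishment to $c$.

**Theorem 3.1.** *Let $M=2$, $\rho=(\frac12,\frac12)$, $0<\epsilon\le\frac12$ and $0<\eta\le10^{-3}$, with no cap and no replenishment. There is a sequence of concave utilities on which adding $\epsilon T$ to the first initial budget lowers the utility of OACP by at least $\epsilon T/200-1/\eta$. The DMD baseline suffers the same loss if it instead receives $\hat E_t=(\epsilon,0)$ in every round.*

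The proof is in Appendix A. The extra budget makes resource 1 cheap, so the richer run accepts poor requests that also use resource 2. It is then priced out of better requests for resource 2.

## 4 MALP: Monotone Allocation with Laddered Pacing

### 4.1 Algorithm Design

**Key insight.** MALP simulates dual descent at many rates. We call these runs *shadows*. They depend only on the utilities. MALP follows an affordable shadow, but earns only enough to meet a target that is monotone in the supply.

Whenever a lower supply forces a change of shadow, the target drops by a gap of about $\sqrt T$. This gap keeps the targets ordered despite random fluctuations. It also makes the agent wait before following the new shadow, and the wait repays the previous shadow's overspending. The difficulty is to create all these gaps while lowering each target by only $\tilde O(\sqrt T)$.

**Parameters.** Let $r=\rho_0/2$. Let $\mathcal G$ be the set of points of $[r,1]^M$ whose coordinates are multiples of $1/\lceil\sqrt T\rceil$, and let $N=|\mathcal G|$. Set
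$$\kappa=\frac{5M\sqrt{T\ln T}}{r},\quad g=2\Big\lceil\frac{6\kappa}{r}\Big\rceil,\quad h=\lceil2M\log_2N\rceil+1,\quad J=\lfloor\log_2T\rfloor+2 .$$
If $4\kappa>rT$, MALP allocates nothing. In that case $g>T$ and all our claims are trivial, so we assume $4\kappa\le rT$.

**Shadows and scores.** For $c\in\mathcal G$, shadow $c$ runs (2) with $\eta=1/(r\sqrt T)$ and no budget check. Its action is $x_t^c$ and its utility is $u_t(c)=f_t(x_t^c)$. Let $\Gamma_t=\sum_{s\le t}\max f_s$. We keep two scores, both starting at zero:
$$S^1_t(c)=S^1_{t-1}(c)+u_t(c),\qquad S^2_t(c)=\min\{S^2_{t-1}(c)+u_t(c),\ \gamma(c)\Gamma_t\}.$$
Both have increments in $[0,u_t(c)]$, and $S^2_t\le S^1_t$. The second score is a fallback for inputs that do not look stationary.

**Sustainable rate.** Put $\rho'=\rho-(3\kappa/T)\mathbf 1$. Let $z_t$ be the largest $z\in\mathcal G$ such that
$$|I|\,z\le\sum_{s\in I}(\rho'+\hat E_s)+\kappa\mathbf 1\quad\text{for all intervals }I\subseteq[1,t]. \tag{3}$$
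It exists because (3) is coordinate-wise and the least grid point is at most $(r+\kappa/T)\mathbf 1\le\rho'$. The rate $z_t$ is nonincreasing in $t$ and nondecreasing in $\sigma$.

**Ladders.** A ladder assigns to each rate $z$ an affordable shadow $\phi(z)$ and a level $\Lambda(z)$.

**Lemma 4.1.** *For every $S:\mathcal G\to\mathbb R$, there are maps $\phi:\mathcal G\to\mathcal G$ and $\Lambda:\mathcal G\to\mathbb R$ such that:*

1. *$\phi(z)\le z$ and $S(z)-2hg\le\Lambda(z)\le S(\phi(z))$ for all $z$.*
2. *If $z\le z'$, then $\Lambda(z')\ge\Lambda(z)$. If also $\phi(z)\ne\phi(z')$, then $\Lambda(z')\ge\Lambda(z)+g$.*

A chain in $\mathcal G$ can have order $\sqrt T$ points, yet each level loses only logarithmically many gaps. The proof is in Appendix B.

A ladder built in round $s$ from the score $S_s$ is carried forward to rounds $t\ge s$ by
$$U_t(z)=\Lambda(z)+\theta(z)\big[S_t(\phi(z))-S_s(\phi(z))\big],\qquad \theta(z)=\frac{[\Lambda(z)]^+}{S_s(\phi(z))}\in[0,1], \tag{4}$$
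where $0/0=0$. The ladder is *valid* in round $t$ if
$$U_t(z')\ge U_t(z)+g/2\quad\text{whenever }z\le z'\text{ and }\phi(z)\ne\phi(z'), \tag{5}$$
$$U_t(z)\ge S_t(z)-5hg\quad\text{for all }z. \tag{6}$$
A newly built ladder is valid.

**Algorithm 1 (MALP).** Start with phase counter $j=0$. In each round $t$:

1. Observe $f_t$ and $\hat E_t$. Update the shadows, the scores and $z_t$.
2. If $t=1$ or the ladder is no longer valid, increase $j$ by one and build a new ladder. It uses $S=S^1$ if $j\le J$, and $S=S^2$ otherwise.
3. Select the shadow $c_t=\phi(z_t)$ and the target $Q_t=U_t(z_t)-6hgj$.
4. Play $x_t=\xi x_t^{c_t}$, where $\xi\in[0,1]$ is the least number with $f_t(x_t)=[Q_t-F_{t-1}]^+$.

Ladders are chosen by any fixed rule that ignores the supply, so MALP is deterministic.

### 4.2 Performance Analysis

**Theorem 4.2.** *MALP is well defined, satisfies the budget constraint (1), and is monotone.*

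The proof is in Appendix D. Monotonicity holds with no additive error and no stochastic assumption.

For $e\ge0$, call the replenishment *$e$-steady* if $\sum_{t\in I}\hat E_t\ge|I|e-\kappa\mathbf 1$ on every interval $I$.

**Theorem 4.3.** *Let $R=15hgJ=O(M^3\rho_0^{-2}\sqrt T\log^{5/2}T)$.*

1. *For all utilities and every $e$-steady replenishment,*
$$F_T\ge\min\{1,\gamma(\rho+e)\}\,OPT-R.$$
2. *If the pairs $(f_t,\hat E_t)$ are i.i.d. with $\hat E_t\in[0,1]^M$, then $\mathbb E[OPT-F_T]\le R+2$.*

The proof is in Appendix E. Every replenishment is $0$-steady, so part 1 gives the ratio $\min\{1,\gamma(\rho)\}$. This is optimal without further assumptions [1, 2].

If each frame of $T^*\le\kappa/2$ rounds brings at least $E_{\min}$, we may take $e=\min(E_{\min}/T^*,\mathbf 1)$, because an interval $I$ contains at least $|I|/T^*-2$ whole frames. This gives the ratio in Table 1 for every cap, without knowledge of $T^*$ or $E_{\min}$.

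Part 2 has the optimal order in $T$ up to logarithms, since the worst-case regret is $\Omega(\sqrt T)$ even without monotonicity [3].

The method is computationally expensive. It runs $N\le\lceil\sqrt T\rceil^M$ shadows, and the sampling procedure of Appendix B finds a ladder in expected time polynomial in $N$. It is therefore polynomial only for fixed $M$. The constants in $R$ are also large.

## 5 Limits of Monotonicity

We consider three stronger requirements.

- *Round-wise monotonicity:* a larger supply never lowers any single $f_t(x_t)$.
- *Monotonicity with forecasts:* the algorithm receives a forecast of $f_{1:T}$, and Definition 1 holds for each fixed forecast, right or wrong.
- *Monotonicity in timing:* with no cap, raising the partial sums $\sum_{s\le t}\hat E_s$ never lowers $F_T$.

**Theorem 5.1.** *Let $k\ge4$ be an integer, $M=2$ and $\rho_0=k^{1-2k}$.*

1. *If a round-wise monotone algorithm earns $\beta\,\mathbb E[OPT]-o(T)$ in expectation on all i.i.d. inputs, then $\beta\le3/k$.*
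2. *If an algorithm is monotone with forecasts, and earns $\beta\,OPT-o(T)$ whenever the forecast is exact and there is no replenishment, then $\beta\le3/k$.*

*Moreover, for $M=1$ and $\rho_0=1/4$, no algorithm that is monotone in timing has $o(T)$ regret. All three statements also hold for randomized algorithms that are monotone in expectation.*

The proof is in Appendix F. Part 1 shows that Theorem 4.3 cannot be reached by nesting the allocations. Part 2 concerns learning-augmented allocation: an algorithm that turns exact forecasts into a fixed fraction of $OPT$, however scarce the budget, must sometimes be hurt by extra budget.

## 6 Related Works

Our model is that of [1], and Lemma C.1 adapts the analysis of DMD in [2]. Later work on replenishment includes inventory balancing under shocks [4], black-box reductions to fixed inventories [5], online linear programming with stochastic replenishment [6], and actions that restore budget [7]. These papers bound performance against a benchmark. We know of none that compares an algorithm with itself across supplies.

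Theorem 3.1 is an analogue of Belady's anomaly in paging [8]. In paging, the remedy is to nest the cache contents [9], and Theorem 5.1 excludes the corresponding remedy here. Related notions are resource monotonicity in fair division [10] and incentives to misreport budgets to autobidders [11]. Closest in purpose are the black-box methods for restoring monotonicity in [12, 13]. Those methods are offline, whereas an online allocator can neither return past utility nor recover spent budget.

MALP borrows four ideas. Earning just enough to meet a target comes from CR-Pursuit [14]. Charging one buffer's worth of resource for a change of expert appears in [15]. The rate (3) is the firm yield of reservoir design [16]. The random ranking in Lemma 4.1 follows the depth analysis of randomized search trees [17].

## 7 Conclusion

Extra budget can cost dual descent a linear amount of utility. MALP eliminates this effect exactly, at an additive cost of $\tilde O(\sqrt T)$ in both the stochastic and the adversarial guarantee. It remains open whether this can be done in time polynomial in $M$, and whether the logarithmic factors are needed.

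## Appendix

## A Proof of Theorem 3.1

Multiply utilities and prices by 9, so that the step size becomes $\delta=9\eta<1/100$. A request of size $a$ and value $v$ has utility
$$v\min\Big\{1,\ \min_{m:a_m>0}x_m/a_m\Big\}.$$
Rule (2) plays $a$ if $v>\mu^\top a$, and plays $0$ if $v<\mu^\top a$.

Call the runs at rates $(\frac12,\frac12)$ and $(\frac12+\epsilon,\frac12)$ *poor* and *rich*. Both start the following cycle with zero prices. A stage of length $d$ has $\lceil d/\delta\rceil$ rounds. The table gives the prices at the end of each stage, to within $2\delta$.

| Size | Value | Length | Accepted by | Poor prices | Rich prices |
|---|---|---|---|---|---|
| $(\frac12+\epsilon,0)$ | 9 | $3/\epsilon$ | both | $(3,0)$ | $(0,0)$ |
| $(\frac12,1)$ | 1 | 1 | rich | $(2.5,0)$ | $(0,0.5)$ |
| $(0,1)$ | 9 | 16 | both | $(0,8)$ | $(0,8.5)$ |
| $(0,1)$ | 8.25 | $1/4$ | poor | $(0,8.125)$ | $(0,8.375)$ |
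| none ($f=0$) | 0 | 18 | neither | $(0,0)$ | $(0,0)$ |

Each price moves monotonically within a stage, and $|v-\mu^\top a|>0.1$ throughout the first four stages. The listed decisions thus follow by induction over rounds. The final prices are exactly zero.

In each cycle, the poor run earns at least $(8.25/4-1-\delta)/\delta\ge1/\delta$ more than the rich run. A cycle has at most $(3/\epsilon+36)/\delta\le21/(\epsilon\delta)$ rounds. Use as many complete cycles as fit, followed by zero utilities. The total difference is at least $\epsilon T/21-1/\delta$, and dividing by 9 gives the bound.

It remains to check that no budget constraint intervenes. Prices are zero at the end of the last cycle, so (2) shows that each run consumes at most $T$ times its rate. In the replenishment version, the rich run also uses at most $\frac12+\epsilon$ of resource 1 per round, which is always available. ∎

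## B Proof of Lemma 4.1

Give each $c\in\mathcal G$ the class $k(c)=\lfloor S(c)/(hg)\rfloor$. Rank $\mathcal G$ by decreasing class, breaking ties by a uniformly random permutation. Let $\phi(z)$ be the first-ranked point of $\{c\in\mathcal G:c\le z\}$.

Let $d(z)$ be the largest $d$ for which there is a chain $z=w^0\ge w^1\ge\dots\ge w^d$ in $\mathcal G$ such that all $\phi(w^i)$ have the same class and $\phi(w^i)\ne\phi(w^{i-1})$ for every $i\ge1$.

**Step 1: with probability at least $1/2$, $d(z)<h$ for all $z$.** Fix $z$ and a word $(m_1,\dots,m_h)\in\{1,\dots,M\}^h$. Let $A_0$ consist of the points of highest class in $\{c\in\mathcal G:c\le z\}$. If $A_{i-1}$ has first-ranked point $a$, put
$$A_i=\{c\in A_{i-1}:c_{m_i}<a_{m_i}\}.$$
If $A_{i-1}$ is empty, so is $A_i$.

Given the earlier steps, $a$ is uniform in $A_{i-1}$, because those steps reveal only that removed points precede all remaining ones. With $n=|A_{i-1}|\ge1$ and $q=2M-1$, the conditional mean of $|A_i|^q$ is therefore at most
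$$\frac1n\sum_{l=0}^{n-1}l^q\le\frac{n^q}{2M}.$$
Hence $\mathbb P(A_h\ne\emptyset)\le N^{2M-1}(2M)^{-h}$. There are $NM^h$ choices of $z$ and word. So all the sets $A_h$ are empty, except with probability at most $N^{2M}2^{-h}\le1/2$.

Now suppose $d(z)\ge h$, with chain $w^0,\dots,w^h$. We construct a word such that
$$A_i\supseteq\{c\in A_0:c\le w^i\}\quad\text{for all } i.$$
This holds for $i=0$. If it holds for $i-1$, then $\phi(w^{i-1})\in A_{i-1}$. The first point $a$ of $A_{i-1}$ thus ranks strictly before $\phi(w^i)$, so $a\not\le w^i$. Choosing $m_i$ with $a_{m_i}>w^i_{m_i}$ preserves the inclusion. In the end $\phi(w^h)\in A_h$, so $A_h$ is nonempty. This proves Step 1.

**Step 2: the levels.** Fix a ranking for which $d(z)<h$ for all $z$. This condition can be checked by dynamic programming over $\mathcal G$. Define
$$\Lambda(z)=\big(k(\phi(z))-1\big)hg+g\,d(z).$$
Property 1 follows from $k(\phi(z))\ge k(z)$ and $0\le d(z)\le h-1$. For property 2, let $z\le z'$, so that $k(\phi(z'))\ge k(\phi(z))$.

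- If the classes differ, then $\Lambda(z')\ge k(\phi(z))hg\ge\Lambda(z)+g$.
- If the classes agree but $\phi(z')\ne\phi(z)$, prepend $z'$ to a longest chain from $z$. This gives $d(z')\ge d(z)+1$.
- If $\phi(z')=\phi(z)$, replace the start of that chain by $z'$. This gives $d(z')\ge d(z)$. ∎

## C Properties of Shadows and Ladders

Let $f^*(\mu)=\max_x\{f(x)-\mu^\top x\}$, which lies in $[0,1]$ for $\mu\ge0$. For i.i.d. utilities, define
$$V(c)=\inf_{\mu\ge0}\{\mathbb E f^*(\mu)+\mu^\top c\}.$$
The function $V$ is nondecreasing, takes values in $[0,1]$, and satisfies $V(\xi c)\ge\xi V(c)$ for $\xi\in[0,1]$.

**Lemma C.1.**

1. *For every $c\in\mathcal G$ and every interval $I$, $\sum_{t\in I}x_t^c\le|I|c+2\sqrt T\,\mathbf 1$.*
2. *For all $c$ and $t$, $|S^2_t(c)-\gamma(c)\Gamma_t|\le\kappa$.*
3. *For i.i.d. utilities, with probability at least $1-1/T$, $|S^1_t(c)-tV(c)|\le\kappa$ for all $c$ and $t$.*

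*Proof.* Fix $c$ and write $x_t=x_t^c$. Comparing $x_t$ with the action $0$ gives $\mu_t^\top x_t\le1$. If $\mu_{t,m}>1/r$, then $x_{t,m}<r\le c_m$, so that price does not rise. All prices are therefore at most $1/r+\eta\le2/r$. Summing $x_t-c\le(\mu_{t+1}-\mu_t)/\eta$ proves part 1.

Next, sum $\|\mu_{t+1}\|_2^2\le\|\mu_t\|_2^2+2\eta\mu_t^\top(x_t-c)+\eta^2M$ over $I$ to get
$$\sum_{t\in I}\mu_t^\top(c-x_t)\le\frac{2M}{r^2\eta}+\frac{\eta MT}{2}\le\frac{3M\sqrt T}{r}. \tag{7}$$
We also have the identity
$$u_t(c)=f_t^*(\mu_t)+\mu_t^\top c-\mu_t^\top(c-x_t). \tag{8}$$

Since $f_t^*(\mu)\ge\gamma(c)f_t^*(\mu)\ge\gamma(c)\max f_t-\mu^\top c$, equations (7) and (8) give
$$\sum_{t\in I}u_t(c)\ge\gamma(c)\sum_{t\in I}\max f_t-\kappa.$$
Part 2 follows because $S^2_t(c)=\min_{0\le s\le t}\{\gamma(c)\Gamma_s+\sum_{i=s+1}^tu_i(c)\}$.

For part 3, let $a=2M\sqrt{T\ln T}$. The conditional mean of $f_t^*(\mu_t)+\mu_t^\top c$ is at least $V(c)$. By (7), (8) and the maximal Azuma–Hoeffding inequality, except with probability $T^{-8M^2}$,
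$$S^1_t(c)\ge tV(c)-a-3M\sqrt T/r\quad\text{for all }t.$$
Let $\mu^*$ attain $V(c)$, so that $\|\mu^*\|_1\le1/r$. By part 1, with the same failure probability,
$$S^1_t(c)\le\sum_{s\le t}\big(f_s^*(\mu^*)+\mu^{*\top}x_s\big)\le tV(c)+a+2\sqrt T/r\quad\text{for all }t.$$
Both errors are at most $\kappa$. A union bound over the $N\le T^M$ shadows finishes the proof. ∎

**Lemma C.2.** *Suppose $|S_t(c)-\tau_tv(c)|\le\kappa$ for all $c$ and $t$, for some function $v$ and some nondecreasing sequence $\tau_t\ge0$. Then a ladder built from $S_s$ is valid in every round $t\ge s$ with $\tau_t\le2\tau_s$.*

*Proof.* Write $\tau_t=(1+\zeta)\tau_s$ with $\zeta\in[0,1]$. Then $|S_t(c)-(1+\zeta)S_s(c)|\le3\kappa$ for all $c$. By (4),
$$\big|U_t(z)-\Lambda(z)-\zeta[\Lambda(z)]^+\big|\le3\kappa.$$
A gap of $g$ in $\Lambda$ thus leaves a gap of at least $g-6\kappa\ge g/2$ in $U_t$, which is (5). For (6),
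$$U_t(z)\ge(1+\zeta)\big(S_s(z)-2hg\big)-3\kappa\ge S_t(z)-4hg-6\kappa\ge S_t(z)-5hg.\qquad∎$$

## D Proof of Theorem 4.2

The ladder used in step 3 is always valid, and this makes $U_t$ nondecreasing in $z$. Indeed, let $z\le z'$. If their shadows differ, apply (5). If their shadows agree, then $\Lambda(z)\le\Lambda(z')$ and $\theta(z)\le\theta(z')$, and the bracket in (4) is common and nonnegative.

**The target is attainable.** Put $Q_0=0$ and $c_0=c_1$. We claim that
$$Q_t\le Q_{t-1}+u_t(c_t)-\tfrac g2\,\mathbb I(c_t\ne c_{t-1}). \tag{9}$$
For $t=1$, this follows from $\Lambda(z_1)\le S_1(c_1)=u_1(c_1)$.

Within a phase, $U_t(z_t)\le U_{t-1}(z_t)+u_t(c_t)$. Since $z_t\le z_{t-1}$, the monotonicity of $U_{t-1}$ and (5) give (9).

Suppose instead that a phase starts in round $t>1$. Let $S$ denote the old phase's score, which is at least the new phase's score. By Lemma 4.1, (6), and $c_t\le z_{t-1}$,
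$$U_t(z_t)\le S_{t-1}(c_t)+u_t(c_t)\le U_{t-1}(z_{t-1})+5hg+u_t(c_t).$$
The offset in step 3 grows by $6hg$, so (9) holds again.

Inductively $F_{t-1}\ge Q_{t-1}$, so (9) gives $[Q_t-F_{t-1}]^+\le u_t(c_t)$. By continuity, the number $\xi$ in step 4 exists. Consequently,
$$F_t=\max\{0,Q_1,\dots,Q_t\}. \tag{10}$$

**Monotonicity.** The phases and the functions $U_t$ depend only on the utilities. Each $z_t$ is nondecreasing in $\sigma$, and hence so is each $Q_t$. Monotonicity follows from (10).

**Feasibility.** On an interval $I$ where $c_t$ is constant, Lemma C.1(1) and (3) give
$$\sum_{t\in I}x_t\le\sum_{t\in I}(\rho'+\hat E_t)+2\kappa\mathbf 1. \tag{11}$$
If the shadow changes in round $t$, then (9) gives $Q_s\le Q_{t-1}\le F_{t-1}$ for $t\le s<t+g/2$. MALP allocates nothing in these $g/2$ rounds, and $(g/2)\rho'\ge2\kappa\mathbf 1$.

Split an arbitrary interval into maximal runs with a constant shadow. Every run after the first is either entirely idle or begins with $g/2$ idle rounds. Such a run satisfies (11) without the term $2\kappa\mathbf 1$. Hence (11) holds on every interval.

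For all $s\le t$, it follows that
$$\sum_{i=s}^tx_i\le\mathbf 1+T\rho'+2\kappa\mathbf 1+\sum_{i=s+1}^t\hat E_i\le B_1+\sum_{i=s+1}^t\hat E_i.$$
Unrolling (1) gives
$$B_{t+1}=\min\Big\{B_1+\sum_{i=1}^t(\hat E_i-x_i),\ \min_{s\le t}\Big(B_{\max}+\sum_{i=s+1}^t\hat E_i-\sum_{i=s}^tx_i\Big)\Big\}.$$
This is nonnegative because $B_{\max}\ge B_1$. ∎

## E Proof of Theorem 4.3

**Number of phases.** Let phase $j$ start in round $t_j$. For $j>J$, Lemmas C.1(2) and C.2 give $\Gamma_{t_{j+1}}>2\Gamma_{t_j}$. While $\Gamma_t\le1$, all scores lie in $[0,1]$ and no ladder becomes invalid. So if phase $J+i$ occurs with $i\ge2$, then $2^{i-2}<\Gamma_T\le T$. There are therefore at most $2J$ phases. By (10) and (6),
$$F_T\ge S_T(z_T)-5hg-12hgJ\ge S_T(z_T)+g-R, \tag{12}$$
where $S$ is the score of the last phase.

**The final rate.** Suppose the replenishment is $e$-steady, and put $b=\min(\rho+e,\mathbf 1)$. Rounding $\min(\rho'+e,\mathbf 1)$ down to the grid gives a point that satisfies (3). Since $b\ge2r\mathbf 1$,
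$$z_T\ge b-\frac{4\kappa}{T}\mathbf 1\ge\Big(1-\frac{2\kappa}{rT}\Big)b. \tag{13}$$

**Part 1.** By Lemma C.1(2), (13) and $OPT\le\Gamma_T\le T$,
$$S_T(z_T)\ge S_T^2(z_T)\ge\gamma(b)\,OPT-5\kappa.$$
Since $5\kappa\le g$, the claim follows from (12).

**Part 2.** Let $e=\mathbb E\hat E_t$. By Hoeffding's inequality and a union bound over intervals and resources, the replenishment is $e$-steady with probability at least $1-1/T$.

On the event of Lemma C.1(3), Lemma C.2 with $\tau_t=t$ gives $t_{j+1}>2t_j$ for $j\le J$. Since $2^J>T$, phase $J+1$ never starts, and so $S=S^1$. On both events, (13) gives
$$S_T(z_T)\ge TV(z_T)-\kappa\ge TV(b)-2\kappa/r-\kappa\ge TV(b)-g.$$
By (12), $F_T\ge TV(b)-R$ with probability at least $1-2/T$. Hence $\mathbb EF_T\ge TV(b)-R-2$.

The expected total consumption of the offline optimum is at most $Tb$. For every $\mu\ge0$, this gives $\mathbb E\,OPT\le T\,\mathbb Ef^*(\mu)+T\mu^\top b$. Thus $\mathbb E\,OPT\le TV(b)$. ∎

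## F Proof of Theorem 5.1

All utilities and consumptions below are expectations.

**A common instance for parts 1 and 2.** Let $T=kn$. For $j=1,\dots,k$, put $v_j=k^{j-k}$ and $a_j=v_j^2$. A request of type $j$ has utility $v_j\min\{x_1,x_2/a_j\}$. Supply $\sigma_j$ has initial budget $(n,a_jn)$, cap $(n,n)$ and no replenishment. Thus $\sigma_j\le\sigma_k$. We use three facts.

- Under any of these supplies, resource 1 limits the total utility from types below $j$ to $v_jn/k$.
- Under $\sigma_j$, resource 2 limits the total utility from types above $j$ to $v_jn/k$.
- Under $\sigma_j$, serving $n$ requests of type $j$ is feasible and earns $v_jn$.

**Part 1.** Draw the types uniformly and independently. Under $\sigma_j$, we have $\mathbb E\,OPT\ge v_jn-o(T)$. The algorithm therefore earns at least $(\beta-2/k)v_jn-o(T)$ from type $j$. By round-wise monotonicity, it does so under $\sigma_k$ as well.

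Under $\sigma_k$, it thus spends at least $(\beta-2/k)n-o(T)$ of resource 1 on each of the $k$ types. Only $n$ units exist, so $\beta\le3/k$.

**Part 2.** Forecast $k$ blocks of $n$ rounds, with type $j$ in block $j$, and let the forecast be exact. Under $\sigma_j$, the algorithm earns at least $(\beta-1/k)v_jn-o(T)$ by the end of block $j$.

Now apply monotonicity, with the same forecast, to the sequence whose utilities vanish after block $j$. The algorithm must earn at least as much by that time under $\sigma_k$. At most $v_jn/k$ of this comes from earlier blocks, and we conclude as in part 1.

**Timing.** Let $T$ be even, $f_t(x)=\sqrt x$ and $B_1=T/4$. If the total supply is $bT$, then
$$\sum_t\big(\sqrt{x_t}-\sqrt b\big)^2\le2\sqrt b\,\big(T\sqrt b-F_T\big).$$
By Cauchy–Schwarz, earning $T\sqrt b-o(T)$ therefore forces $F_{T/2}=\frac T2\sqrt b\pm o(T)$.

The constant replenishments $1/4$ and $1/2$ are i.i.d. inputs. An algorithm with $o(T)$ regret earns $T\sqrt b-o(T)$ on them, with $b=1/2$ and $b=3/4$ respectively.

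Consider a single replenishment of $T/4$ in round 1. Its partial sums dominate those of the constant $1/4$, and its total is the same. Monotonicity in timing then forces $F_{T/2}=\frac T2\sqrt{1/2}\pm o(T)$.

However, the first half of this sequence can be continued so that its partial sums dominate those of the constant $1/2$. Letting utilities vanish after round $T/2$ forces $F_{T/2}\ge\frac T2\sqrt{3/4}-o(T)$, a contradiction. ∎
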